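# The Staircase Learnt by the Perceptron Algorithm with Uneven Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

On noisy data, the perceptron algorithm with uneven margins is made to halt by adding a constant $\lambda$ to the diagonal of the kernel matrix. We determine what it has learnt when it halts, for large samples and margins comparable to $\eta\lambda$, where $\eta$ is the learning rate. Its output is a staircase in the class probability $p(x)$, with $Q=\lfloor(\tau_{+1}+\tau_{-1})/\eta\lambda\rfloor+2$ steps of equal width. We also find the limiting distribution of the expansion coefficients and the number of updates. In particular, the fraction of support vectors tends to $\mathbf E\min\{1,Qp,Q(1-p)\}$. With reshuffling between passes and a non-integer ratio $(\tau_{+1}+\tau_{-1})/\eta\lambda$, the results hold for Matérn kernels under any input density and for partition kernels under any distribution. On countable domains, such as documents, they hold for every universal kernel, every non-negative ratio and the original cyclic order.

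## 1. Introduction

The perceptron algorithm with uneven margins (PAUM) of Li et al. (2002) extends the algorithm of Krauth and Mézard (1987) by giving each class its own margin parameter. For inseparable samples it is combined with the $\lambda$ trick, which gives every training example a private coordinate (Klasner and Simon 1995; Freund and Schapire 1999). The algorithm then fits every label, however noisy, and the private coordinates are discarded at test time.

Li et al. observed that a large positive margin improves the ranking of documents, above all for rare topics, at some cost in sparsity. In a support vector machine (SVM), uneven margins leave the ranking unchanged. This raises a question: *what information about the class probability do given margin parameters buy, and how many support vectors does it cost?*

For the SVM such questions are answered through the objective function. Under suitable conditions, the fraction of support vectors tends to twice the Bayes risk for the hinge loss. For the squared hinge loss, which corresponds to the $\lambda$ trick, it tends to the probability of the noisy region (Steinwart 2004). Bartlett and Tewari (2007) found the exact trade-off between sparsity and probability estimation for a family of convex losses. Several thresholds on the class probability can be learnt by design, using piecewise linear losses (Bartlett and Wegkamp 2008; Kimes et al. 2016) or several weighted classifiers (Langford and Zadrozny 2005).

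These analyses do not apply to the PAUM, which never withdraws an update and returns the first feasible point it meets. On noisy data, perceptron theory provides upper bounds on the number of updates (Freund and Schapire 1999; Mohri and Rostamizadeh 2013). Consistency results for subgradient methods, such as those of Lin et al. (2016), rely on early stopping. Khardon and Wachman (2007) studied margins and the $\lambda$ trick experimentally. Here we obtain exact limits for the algorithm run until it halts.

Section 2 states the results and illustrates the mechanism behind them. Section 3 draws consequences for classification and ranking. The main proofs are in the appendices.

## 2. The PAUM with the λ Trick

Let $(x_1,y_1),\dots,(x_m,y_m)$ be independent copies of $(X,Y)\in\mathcal X\times\{-1,+1\}$, with law $\mathbf P$ and input marginal $\mu$. We write
$$\pi_y(x):=\mathbf P(Y=y\mid X=x),\qquad p:=\pi_{+1},\qquad q:=\pi_{-1}.$$
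Let $k$ be a measurable kernel with $k(x,x)\le\rho^2$ and separable reproducing kernel Hilbert space $\mathcal H$, and put $\phi(x):=k(x,\cdot)$. A bias with update $\eta y_iR^2$ is included by adding $R^2$ to $k$. Here $R$ is a fixed constant that does not involve $\lambda$.

If example $i$ has caused $n_i$ updates, its private coordinate adds $\eta\lambda n_i$ to its functional margin. We call $n_i$ its *count*, and call the example a *support vector* if $n_i>0$.

**Algorithm 1** PAUM$(\tau_{-1},\tau_{+1})$ with the $\lambda$ trick

```
f = 0;  n_1 = ... = n_m = 0
repeat
    for each i, in the order of this pass, do
        if y_i f(x_i) + ηλ n_i ≤ τ_{y_i} then
            f ← f + η y_i φ(x_i);  n_i ← n_i + 1
until a pass makes no update
return f
```

The order is *cyclic* if it is $1,\dots,m$ in every pass. It is *reshuffled* if each pass uses a fresh uniformly random permutation. We let $m\to\infty$ with
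$$\tau_{-1},\ \tau_{+1}\ \text{ and }\ h:=\eta\lambda>0\ \text{ fixed},\qquad \lambda\to\infty,\qquad \lambda/m\to0. \tag{2.1}$$
Equivalently, after rescaling $f$, the learning rate is $1$ and the margins are fixed multiples of $\lambda$.

### 2.1. Local Kernels

We need $\mathcal H$ to be approximately closed under clipping. A *test function* is a bounded measurable $\Psi:\mathcal X\times\mathbb R\to\mathbb R$ that is Lipschitz in its second argument, uniformly in $x$, and is constant in that argument on $(-\infty,-M]$ and on $[M,\infty)$ for some $M$.

The kernel is *local for $\mu$* if, for every test function $\Psi$ and every $\delta>0$, there is a $C$ with the following property. For each $f\in\mathcal H$, some $\psi\in\mathcal H$ satisfies
$$\|\psi\|\le C(1+\|f\|),\qquad \|\psi-\Psi(\cdot,f(\cdot))\|_{L^2(\mu)}\le\delta. \tag{2.2}$$
Taking $\Psi$ to depend on $x$ alone shows that a local kernel is *universal*, meaning that $\mathcal H$ is dense in $L^2(\mu)$.

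**Proposition 2.1.** *The following kernels are local, with or without a bias.*

1. *Matérn kernels on $\mathbb R^d$, including $\exp(-\|x-x'\|)$, if $\mu$ has a density.*
2. *For every $\mu$, the kernel $\sum_{l\ge0}\beta_l\,\mathbb I\{x,x'\text{ share a cell of }\mathcal P_l\}$. Here the $\beta_l>0$ are summable, and $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots$ are nested finite partitions generating the $\sigma$-field.*
3. *Every universal kernel, if $\mu$ is concentrated on a countable set.*

### 2.2. The Staircase Theorem

Define
$$T:=\tau_{+1}+\tau_{-1},\qquad Q:=\lfloor T/h\rfloor+2,$$
$$\ell_y(x):=\lfloor Q\,\pi_{-y}(x)\rfloor,\qquad t^*(x):=\max\{p\,\ell_{+1},\ q\,\ell_{-1}\}. \tag{2.3}$$
Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$, and set
$$\nu:=\lceil t^*(X)/\pi_Y(X)-U\rceil .$$
Thus $\nu$ rounds $t^*/\pi_Y$ at random to a neighbouring integer, preserving the mean. Below, $f$ and $n_i$ denote the values at termination, and limits are in probability.

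**Theorem 2.2.** *Assume (2.1). Let the kernel be local for $\mu$, let the order be reshuffled, and let $T/h$ be positive and not an integer.*

1. *For every $\varepsilon>0$,*
$$\mathbf P\{(x,y): y f(x)<\tau_y-h\ell_y(x)-\varepsilon\}\to0 .$$
*In particular, outside a set of $\mu$-measure tending to zero, every $x$ with $0<p(x)<1$ satisfies*
$$\tau_{+1}-h\lfloor Qq(x)\rfloor-\varepsilon\ \le\ f(x)\ \le\ -\tau_{-1}+h\lfloor Qp(x)\rfloor+\varepsilon. \tag{2.4}$$
2. *For every bounded measurable $\Phi$,*
$$\frac1m\sum_i\Phi(x_i,y_i,n_i)\to\mathbf E\,\Phi(X,Y,\nu).$$
3. *The numbers of support vectors and of updates satisfy*
$$\frac{|\{i:n_i>0\}|}{m}\to\mathbf E\min\{1,Qp,Qq\},\qquad \frac1m\sum_i n_i\to2\,\mathbf E\,t^*. \tag{2.5}$$
4. *The number of updates after pass $Q-1$, divided by $m$, tends to zero.*

The proof is in Appendix A. To read (2.4), suppose $b/Q<p(x)<(b+1)/Q$ for an integer $b$. Then $f(x)$ approaches the interval
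$$J_b:=[\,\tau_{+1}-h(Q-1-b),\ -\tau_{-1}+hb\,].$$
These intervals are translates of one another by multiples of $h$, and their length $h(Q-1)-T$ is less than $h$. They are therefore disjoint, and $f(x)$ reveals $b$. A single run solves the $Q-1$ classification problems "is $p(x)>b/Q$?" simultaneously.

The first limit in (2.5) is the expression that Bartlett and Tewari (2007) obtain for losses that estimate probabilities on $(1/Q,1-1/Q)$. The PAUM reaches it with essentially $Q-1$ passes of perceptron updates. It is at most $Q\,\mathbf P(Y=+1)$, so the solution is sparse for rare topics even when every label is noisy.

On a countable domain, neither reshuffling nor the condition on $T/h$ is needed.

**Theorem 2.3.** *Assume (2.1). Let $\mu$ be concentrated on a countable set, let the kernel be universal, and let $T\ge0$. For both the cyclic and the reshuffled order, parts 1–3 of Theorem 2.2 hold, and so does part 4 if $T/h$ is not an integer. Moreover, each $(x,y)$ of positive probability satisfies $yf(x)>\tau_y-h\ell_y(x)$ with probability tending to one.*

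The proof is in Appendix B.

### 2.3. An Illustration

Table 1 shows an example with four steps.

| $p(x)$ | $(\ell_{+1},\ell_{-1})$ | limiting range of $f(x)$ | fraction of support vectors |
|---|---|---|---|
| $(0,\frac14)$ | $(3,0)$ | $[-0.75,-0.25]$ | $4p$ |
| $(\frac14,\frac12)$ | $(2,1)$ | $[0.25,0.75]$ | $1$ |
| $(\frac12,\frac34)$ | $(1,2)$ | $[1.25,1.75]$ | $1$ |
| $(\frac34,1)$ | $(0,3)$ | $[2.25,2.75]$ | $4q$ |

*Table 1. The staircase for $h=1$, $\tau_{-1}=0.25$ and $\tau_{+1}=2.25$.*

Informally, the steps arise as follows. The norm of $f$ stays small, so near any $x$ the two classes receive equally many updates, say $t$ each per example seen there. Such balance also underlies herding (Gelfand et al. 2010). Within a class, the examples with the lowest counts are updated first. The lowest counts are therefore $\lfloor t/p\rfloor$ and $\lfloor t/q\rfloor$, and updates cease once their sum exceeds $T/h$.

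This is the D'Hondt rule for dividing $Q-1$ seats between two parties (Balinski and Young 1982), and it awards $\lfloor Qq\rfloor$ and $\lfloor Qp\rfloor$ seats. The proof must show that the counts do not overshoot. It must also show that $f$ cannot exploit which examples happened to receive an extra update.

## 3. Consequences

### 3.1. Classification

The margins act as misclassification costs, but only after rounding.

**Corollary 3.1.** *Let $\tau_{\pm1}\ge0$, and suppose the fractional parts of $\tau_{+1}/h$ and $\tau_{-1}/h$ sum to less than one. Assume either the hypotheses of Theorem 2.3, or those of Theorem 2.2 with both fractional parts positive. If an error on class $y$ costs*
$$c_y:=\lfloor\tau_y/h\rfloor+1,$$
*then the expected cost of $\operatorname{sign}f$ tends to the Bayes cost.*

*Proof.* Here $Q=c_{+1}+c_{-1}$. The Bayes rule strictly prefers $y$ where $c_y\pi_y>c_{-y}\pi_{-y}$, that is, where $Q\pi_{-y}<c_y$. There $\pi_y>0$ and $\tau_y-h\ell_y\ge\tau_y-h\lfloor\tau_y/h\rfloor$. Apply part 1 of Theorem 2.2, or the last assertion of Theorem 2.3. □

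In Table 1 the margins have ratio $9:1$, while the costs have ratio $3:1$. If $0<\tau_{\pm1}<h/2$, the costs are equal however uneven the margins are. The PAUM is then consistent for the ordinary error rate, and both limits in (2.5) equal twice the Bayes risk. On countable domains this includes the classical perceptron, $\tau_{\pm1}=0$.

### 3.2. Document Categorisation

**Corollary 3.2.** *Under the hypotheses of either theorem, for each integer $b$,*
$$(\mu\times\mu)\{(x,x'):\ p(x)<b/Q<p(x'),\ f(x)\ge f(x')\}\to0 .$$

*Proof.* For such a pair, $\ell_{-1}(x)\le b-1$ and $\ell_{+1}(x')\le Q-b-1$. The lower bound on $f(x')$ therefore exceeds the upper bound on $f(x)$ by at least $T-h\lfloor T/h\rfloor-2\varepsilon$. Under Theorem 2.2 this is positive for small $\varepsilon$. Under Theorem 2.3 the bounds are strict with $\varepsilon=0$. □

So documents whose probabilities of relevance differ by more than $1/Q$ are eventually ordered correctly. This resolution cannot be improved.

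**Proposition 3.3.** *In Theorem 2.3, let $\mathcal X$ be finite, $k(x,x')=\mathbb I\{x=x'\}$ and $\tau_{-1}\ge0$. With probability tending to one, all $x$ with $\mu(x)>0$ and $p(x)<1/Q$ receive exactly the same score.*

*Proof.* The value $f(x)$ starts at $0$ and moves in steps of $\eta$. It can decrease only when $f(x)\ge-\tau_{-1}$, so it always satisfies $f(x)\ge-\tau_{-1}-\eta$. Since $\ell_{-1}(x)=0$, Theorem 2.3 gives $f(x)<-\tau_{-1}$ at termination. Only one multiple of $\eta$ satisfies both inequalities. □

For a rare topic, small margins can thus put the whole collection on the lowest step. Raising $\tau_{+1}$ increases $Q$ and divides that step. This agrees qualitatively with Table 2 of Li et al. (2002). There, changing the margins from $(1,1)$ to $(1,50)$ raises average precision from $0.543$ to $0.636$ on the smallest topics, but only from $0.920$ to $0.924$ on the largest. We do not claim that those experiments satisfy our asymptotic hypotheses.

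## 4. Conclusions

One integer $Q$, determined by the sum of the margins, fixes the resolution, sparsity and number of updates of the PAUM on large noisy samples. The difference of the margins only translates the staircase.

Our results are limits without rates. For non-atomic input distributions, three cases remain open: the cyclic order, integer values of $T/h$, and universal kernels that are not local. In particular, we have treated the Gaussian kernel only on countable domains.

## A. Proof of Theorem 2.2

Put $K:=\lceil T/h\rceil=Q-1$ and $N:=\eta m$. By (2.1), $\eta\to0$ and $N\to\infty$. "Almost all examples" means all but $o_P(m)$. We write $f^j$ and $n_i^j$ for the state after pass $j$, continuing with empty passes after termination.

### A.1. Two Standard Tools

As in Novikoff (1962), an update $f\mapsto f'$ on $(x,y)$ satisfies, for every $g\in\mathcal H$,
$$\frac{\|f'-g\|^2-\|f-g\|^2}{2\eta}\le y(f-g)(x)+\frac{\eta\rho^2}{2}. \tag{A.1}$$
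For $g=0$ and an example with count $n$, the right side is at most $\tau_y-hn+\eta\rho^2/2$. Summing over updates shows that the algorithm halts. It also shows that all iterates lie in a ball $\mathcal B:=\{\|f\|\le C_0\sqrt N\}$ with $C_0$ constant.

Next, let $\omega_i$ be independent random signs. For $1$-Lipschitz functions $\gamma_i$ vanishing at $0$ and bounded $A\subset\mathbb R^m$, the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) states that
$$\mathbf E\sup_{a\in A}\Big|\sum_i\omega_i\gamma_i(a_i)\Big|\le2\,\mathbf E\sup_{a\in A}\Big|\sum_i\omega_ia_i\Big|.$$
Suppose the pairs $(\Phi_i,x_i)$ are independent, where the $\Phi_i:\mathbb R\to\mathbb R$ are uniformly bounded and uniformly Lipschitz. Symmetrisation, contraction and $\mathbf E\|\sum_i\omega_i\phi(x_i)\|\le\rho\sqrt m$ give
$$\mathbf E\sup_{f\in\mathcal B}\Big|\sum_i\big(\Phi_i(f(x_i))-\mathbf E\,\Phi_i(f(x_i))\big)\Big|=O(\sqrt{mN})=o(m). \tag{A.2}$$
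One further contraction gives the same bound for the functions $|\psi(x)-\Psi(x,f(x))|$, where $\Psi$ is a fixed test function and $\|f\|,\|\psi\|=O(\sqrt N)$.

### A.2. The Schedule of Updates

For $0<p<1$, let $S(t):=\lfloor t/p\rfloor+\lfloor t/q\rfloor$.

**Lemma A.1.** *For any integer $Q\ge1$ in (2.3), $t^*$ is the least $t\ge0$ with $S(t)\ge Q-1$, and $\lfloor t^*/\pi_y\rfloor=\ell_y$.*

*Proof.* At $t=Qpq$ the two floors equal $\ell_{+1}$ and $\ell_{-1}$, and $t^*$ is the first $t$ at which both have reached these values. If $Qp$ is not an integer, then $\ell_{+1}+\ell_{-1}=Q-1$. Otherwise $t^*=Qpq$, and $S$ jumps there from $Q-2$ to $Q$. □

With $\pi_{\min}:=\min\{p,q\}$, define
$$t_j:=\min\{j\pi_{\min},t^*\},\qquad a_j(x,y):=t_j(x)/\pi_y(x),\qquad \nu_j:=\lceil a_j(X,Y)-U\rceil .$$
If $p\in\{0,1\}$, then $t^*=0$ and we put $a_j=0$. Since $S(K\pi_{\min})\ge K$, we have $t_K=t^*$ and $\nu_K=\nu$. Also $\nu_{j+1}-\nu_j\in\{0,1\}$ and $\mathbf E[Ya_j\mid X]=0$.

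We prove the following statement $(H_j)$ for $j=0,\dots,K$.

- **(a)** $\|f^j\|^2=o_P(N)$.
- **(b)** There are a label $\bar y(x)$ and an integer $r(x)\in[0,K]$, both deterministic and measurable, such that $a_j(x,\bar y)\in[r,r+1]$ and $a_j(x,-\bar y)$ is an integer. Almost all examples have $n_i^j\in\{r(x_i),r(x_i)+1\}$ if $y_i=\bar y(x_i)$, and $n_i^j=a_j(x_i,y_i)$ otherwise.

The case $j=0$ is trivial. The next lemma says that no function in $\mathcal B$ can tell which examples have the larger count.

**Lemma A.2.** *Assume $(H_j)$. Let $\Phi(x,y,n,s)$ be a test function of $(x,s)$ for each $y$ and $n$. Then*
$$\sup_{f\in\mathcal B}\Big|\frac1m\sum_i\Phi(x_i,y_i,n_i^j,f(x_i))-\mathbf E\,\Phi(X,Y,\nu_j,f(X))\Big|=o_P(1).$$

*Proof.* Put
$$\bar\Phi(x,y,s):=\mathbf E[\Phi(x,y,\nu_j,s)\mid X=x,Y=y],$$
$$\Psi(x,s):=\bar y\,\big(\Phi(x,\bar y,r+1,s)-\Phi(x,\bar y,r,s)\big).$$
A function on two points is affine, so every count $n$ of the form in (b) satisfies
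$$\Phi(x,y,n,s)=\big[\bar\Phi(x,y,s)-y\,a_j(x,y)\Psi(x,s)\big]+y\,n\,\Psi(x,s). \tag{A.3}$$
By (A.2) and $\mathbf E[Ya_j\mid X]=0$, the sample average of the bracket is uniformly close to the required expectation.

For the last term, fix $\delta>0$ and choose $\psi$ for each $f\in\mathcal B$ by (2.2), so that $\|\psi\|=O(\sqrt N)$. Using $n_i^j\le K$ and the remark after (A.2), we have uniformly in $f$
$$\Big|\frac1m\sum_i y_in_i^j\Psi(x_i,f(x_i))\Big|\le\frac{|\langle f^j,\psi\rangle|}{N}+K\delta+o_P(1).$$
The first term on the right is $o_P(1)$ by (a), and $\delta$ is arbitrary. □

In particular, almost all counts $n_i^j$ lie in the conditional support of $\nu_j$ given $(x_i,y_i)$. We now construct a comparison function for pass $j+1$.

**Lemma A.3.** *There are measurable functions $G(x)$, taking finitely many values, and $v(x,y,n)\in[0,1]$ with the following properties, where $e(x,y,n):=\tau_y-hn-yG(x)$.*

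1. *$v=1$ where $e>0$, and $v=0$ where $e<0$.*
2. *$\mathbf E[Yv(X,Y,\nu_j)\mid X]=0$.*
3. *Take counts in the conditional support of $\nu_j$. Raise them by one where $e>0$, keep them where $e<0$, and do either where $e=0$. The result has the form in $(H_{j+1})$(b).*

*Proof.* We arrange that $v=\mathbf E[\nu_{j+1}-\nu_j\mid X,Y,\nu_j]$ on the support of $\nu_j$, which gives property 2. Off the support, put $v:=\mathbb I\{e>0\}$.

If $t_j=t^*$, let $G$ be the midpoint of $[\tau_{+1}-h\ell_{+1},\,-\tau_{-1}+h\ell_{-1}]$. Then
$$e(x,y,n)=\tfrac12\big(T-h(\ell_{+1}+\ell_{-1})\big)-h(n-\ell_y). \tag{A.4}$$
On the support this is negative, since $n\ge\ell_y$ and $\ell_{+1}+\ell_{-1}\ge K>T/h$. No count changes, as required.

If $t_j<t^*$, then $t_j=j\pi_{\min}$, and there are two cases.

- *Full step:* $t_{j+1}-t_j=\pi_{\min}$. Let $-\bar y$ be a label of probability $\pi_{\min}$.
- *Short step:* $t_{j+1}-t_j<\pi_{\min}$. Then $t_{j+1}=t^*$ is a multiple of the larger probability only. Let $-\bar y$ be the more probable label.

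In both cases $c:=a_{j+1}(x,-\bar y)$ is an integer. Set $r:=\lceil a_{j+1}(x,\bar y)\rceil-1$ and $G:=\bar y(\tau_{\bar y}-hr)$, so that
$$e(x,\bar y,n)=h(r-n),\qquad e(x,-\bar y,n)=T-h(n+r).$$

For the label $\bar y$ we have $\nu_j\in\{r-1,r,r+1\}$ and $\nu_{j+1}\in\{r,r+1\}$. The count $r-1$ must rise and $r+1$ must stay, in agreement with the sign of $e$.

For the label $-\bar y$ we have $\nu_j\in\{c-1,c\}$ and $\nu_{j+1}=c$. The number $c-1+r$ is the left limit of $S$ at $t_{j+1}\le t^*$, so it is at most $K-1$. Hence $e>0$ at count $c-1$. The value $\nu_j=c$ occurs only in a short step. In that case $S$ jumps by exactly one at $t^*$, so $c+r=K$ and $e<0$ at count $c$. □

### A.3. One Pass

Assume $(H_j)$ with $j<K$, and consider pass $j+1$. Let $f_{(i)}$ be the current function when example $i$ is visited, and let $u_i\in\{0,1\}$ indicate an update. Let $e_i$ and $v_i$ be the values of $e$ and $v$ at $(x_i,y_i,n_i^j)$. With
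$$D_i:=y_i(f_{(i)}-G)(x_i),$$
we have $u_i=1$ exactly when $D_i\le e_i$. Fix a constant $M>0$ bounding $|e|$ for counts up to $K$, and let $\bar D_i$ be $D_i$ clipped to $[-M,M]$. We claim that
$$\sum_iv_i\bar D_i=o_P(m). \tag{A.5}$$

Write $v_i\bar D_i=\Phi_i(f_{(i)}(x_i))$, where $\Phi_i(s):=v_iy_i\operatorname{clip}(s-G(x_i))$. Lemma A.2 and property 2 give
$$\sup_{f\in\mathcal B}\Big|\sum_i\Phi_i(f(x_i))\Big|=o_P(m).$$
Condition on the sample and the first $j$ passes. Generate the new order by sorting independent uniform variables $V_i\in[0,1]$. For fixed $\theta$, applying (A.2) to $\mathbb I\{V_i>\theta\}\Phi_i$ shows that the same estimate holds for the sum over $\{i:V_i>\theta\}$. Since $|\Phi_i|\le M$, a finite grid makes this uniform in $\theta$. Thus all sums over final segments of the order are bounded, uniformly in $f\in\mathcal B$, by one quantity $W=o_P(m)$.

When $l$ examples remain, the next is uniform among them. The conditional mean of the next term of (A.5) is therefore at most $\min\{M,W/l\}$ in absolute value. These bounds sum to at most $\delta mM+W/\delta$ for any $\delta>0$. The centred terms are bounded martingale differences and sum to $O_P(\sqrt m)$. This proves (A.5).

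If $u_i>v_i$, then $D_i\le e_i\le0$. If $u_i<v_i$, then $D_i>e_i\ge0$. Moreover $u_iD_i\le u_i\bar D_i$, because an update requires $D_i\le M$. Hence
$$u_iD_i\le v_i\bar D_i-|u_i-v_i|\,|\bar D_i|.$$
Now sum (A.1) over the pass, for a fixed $g\in\mathcal H$. By (a) and $N\to\infty$, we have $\|f^j-g\|^2/\eta=o_P(m)$. Therefore
$$\frac{\|f^{j+1}-g\|^2}{2\eta}+\sum_i|u_i-v_i|\,|\bar D_i|\le\sum_i|G-g|(x_i)+o_P(m).$$
Since $\mathbf E|G-g|$ can be made arbitrarily small,
$$\|f^{j+1}\|^2=o_P(N),\qquad \sum_i|u_i-v_i|\,|\bar D_i|=o_P(m). \tag{A.6}$$
If $e_i\ne0$ and $u_i\ne v_i$, the corresponding term is at least $|e_i|$, which is bounded away from zero. Thus almost all examples behave as in property 3, and $(H_{j+1})$ follows.

### A.4. The Remaining Passes

Let $G$ be the midpoint function used in (A.4), put $\sigma:=(hK-T)/2>0$, and fix $g\in\mathcal H$. Define
$$\xi_i:=|G-g|(x_i)+hQ\,\mathbb I\{n_i^K<\ell_{y_i}(x_i)\}.$$
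By Lemmas A.1 and A.2, the indicator vanishes for almost all examples.

Number the updates on example $i$ after pass $K$ by $l=0,1,\dots$. Once $\eta\rho^2\le\sigma$, (A.4) bounds the right side of (A.1) for update $l$ by $-\sigma/2+\xi_i-hl$. Since $\sum_{l\ge0}(\xi-hl)_+\le\xi+\xi^2/2h$, the final state satisfies
$$\frac{\|f-g\|^2}{2\eta}+\frac\sigma2\sum_i(n_i-n_i^K)\le\sum_i\Big(\xi_i+\frac{\xi_i^2}{2h}\Big)+o_P(m). \tag{A.7}$$
Letting $g$ approach $G$ in $L^2(\mu)$ proves part 4. Part 2 then follows from Lemma A.2 with $j=K$.

For part 1, take $\Phi(x,y,n,s):=\min\{1,(\tau_y-hn-ys)_+\}$. By the stopping rule and part 4, its sample average at $(n_i^K,f)$ is $o_P(1)$. Lemma A.2 gives $\mathbf E\,\Phi(X,Y,\nu,f(X))\to0$. By Lemma A.1, $\nu=\ell_Y(X)$ has positive conditional probability for almost every $(X,Y)$; this is immediate when $p\in\{0,1\}$. Part 1 follows by absolute continuity.

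For part 3, note that $\mathbf E[\nu\mid X]=2t^*$ and
$$\mathbf P(\nu>0\mid X)=\min\{p,t^*\}+\min\{q,t^*\}.$$
If $\pi_{\min}<1/Q$, then $t^*=(Q-1)\pi_{\min}$ and this sum is $Q\pi_{\min}$. Otherwise both $\ell_y$ are at least $1$, and the sum is $1$. Parts 2 and 4 now give (2.5). □

## B. Proof of Theorem 2.3

The kernel is local by Proposition 2.1. The last assertion of the theorem follows from part 2: with probability tending to one, some example equal to $(x,y)$ ends with count $\ell_y(x)$, and it satisfies the stopping rule. That assertion in turn implies part 1. It remains to extend the analysis of the counts.

### B.1. The Cyclic Order

Reshuffling was used only to prove (A.5). For $\theta>0$, divide $1,\dots,m$ into consecutive blocks $I$ of length $L:=\lceil\theta/\eta\rceil$. We ignore a final incomplete block, since $L=o(m)$. Add the following to $(H_j)$.

- **(c)** For every atom $x$ and every $\theta>0$,
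$$\sum_I\Big|\sum_{i\in I,\ x_i=x}y_in_i^j\Big|=o_P(m).$$

Apply (A.3) to $\Phi=yv$. The bracket has conditional mean zero given $x$, so its sum over the examples at $x$ in a block has expected size $O(\sqrt L)=o(L)$. Hence (c) also holds with $v_i$ in place of $n_i^j$. Within a block, $f(x)$ varies by at most $L\eta\rho^2=O(\theta)$. Discarding a set of atoms of small total mass, so that finitely many remain, and letting $\theta\to0$ proves (A.5). Thus (A.6), (a) and (b) follow as before.

To propagate (c), fix $\theta$ and define the *defect* of a block as
$$\frac1L\sum_{i\in I}|u_i-v_i|\,|\bar D_i|+\sum_x\frac{\mu(x)}L\max_J\Big|\sum_{i\in J,\ x_i=x}y_iv_i\Big|+\|\mu_I-\mu\|_1 .$$
Here $J$ ranges over initial segments of $I$, and $\mu_I$ is the empirical input distribution in $I$. The average defect is $o_P(1)$. For the first term this is (A.6). For the second, use (c) for $v_i$ with arbitrarily shorter blocks. For the third, use the law of large numbers.

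We claim that along any sequence of blocks with $\eta\to0$ and defect tending to zero, the change of $f$ across the block tends to zero in $\mathcal H$. Give each example duration $\eta$. Let $A_x(s)$ be the linearly interpolated sum of $\eta y_iu_i$ over the examples at $x$ up to time $s$ in the block.

By the Arzelà–Ascoli theorem, any subsequence has a further subsequence on which every $A_x$ converges uniformly on $[0,\theta]$. We may also assume that the initial value of $f(x)-G(x)$ tends to some $d_x\in[-\infty,\infty]$. Denote the limiting paths again by $A_x$; they satisfy $\sum_x|A_x'|\le1$. Since $\mu_I\to\mu$, the change of $f$ converges uniformly to
$$F(s):=\sum_xA_x(s)\phi(x).$$

On a compact interval where $d_x+F(s)(x)\ne0$, the values $|\bar D_i|$ at $x$ are eventually bounded away from zero. The first two terms of the defect then force $A_x$ to be constant there. On the set where $d_x+F(s)(x)=0$, we have $F'(s)(x)=0$ almost everywhere. Consequently
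$$\|F'(s)\|^2=\sum_xA_x'(s)\,F'(s)(x)=0$$
almost everywhere, which proves the claim.

The changes $\Delta_If$ across blocks are uniformly bounded, so their average norm is $o_P(1)$. For fixed $g\in\mathcal H$ this gives
$$\sum_I\Big|\sum_{i\in I}y_iu_i\,g(x_i)\Big|\le\frac{\|g\|}\eta\sum_I\|\Delta_If\|=o_P(m).$$
Approximating the indicator of $x$ by $g$ yields (c) for $u_i$, and hence for $n_i^{j+1}=n_i^j+u_i$.

### B.2. Integer Values of T/h

Now $K=T/h$ and $Q=K+2$. In this subsection, define $\ell_y$, $t^*$ and $t_j$ with $K+1$ in place of $Q$. Call an atom *tied* after pass $j$ if $t_j=t^*$ and $\ell_{+1}+\ell_{-1}=K$.

We repeat the induction, replacing (b) at tied atoms by the statement that almost all counts lie in $\{\ell_y,\ell_y+1\}$. Lemma A.2 remains valid for functions that vanish wherever the original (b) is unavailable. This suffices for (A.5), because at a tied atom (A.4) gives $e=-h(n-\ell_y)$, and we take $v=0$ for $n\ge\ell_y$. Thus (A.6) holds in either order, and Section B.1 is unchanged. The modified (b) is preserved in each of three situations.

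- At an atom that is already tied, $e<0$ at count $\ell_y+1$, so almost no such count rises.
- If an atom becomes tied by a full step, the original (b) holds there after the pass. Lemma A.2 then places almost all its counts in $\{\ell_y,\ell_y+1\}$.
- If it becomes tied by a short step, then $e=0$ at count $c$. Almost all new counts lie in $\{c,c+1\}$ for $-\bar y$ and in $\{r,r+1\}$ for $\bar y$, where $c=\ell_{-\bar y}$ and $r=\ell_{\bar y}$.

After pass $K$, call an update *free* if it raises a count at a tied atom from $\ell_y$ to $\ell_y+1$. Each example has at most one free update, which contributes at most $|G-g|(x_i)+\eta\rho^2/2$ to (A.1). The other updates obey the estimate leading to (A.7), with $\sigma=h/2$. Hence $\|f\|^2=o_P(N)$, and all but $o_P(m)$ later updates are free.

Fix a tied atom $x$. Test $f=\eta\sum_iy_in_i\phi(x_i)$ against approximations to the indicator of $x$. This shows that both labels at $x$ receive the same number of updates, say $t\,m\mu(x)$, up to $o_P(m)$. Their mean counts are therefore $t/\pi_y+o_P(1)$, and these are at most $\ell_y+1+o_P(1)$.

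At termination, one of the labels has all its counts at least $\ell_y+1$. Otherwise, adding the stopping conditions of a positive and a negative example would give $hK>T$. Therefore
$$t\to\min_y\pi_y(\ell_y+1),$$
which is the least $t$ with $S(t)\ge K+1$. At untied atoms with $0<p<1$, the value $t^*$ already has this property. By Lemma A.1, in both cases we obtain the value in (2.3) for $Q=K+2$. At atoms with $p\in\{0,1\}$ that value is $0$ for every $Q$.

A distribution on two adjacent integers is determined by its mean, so parts 2 and 3 follow. □

## C. Proof of Proposition 2.1

Interpolate a test function linearly in $s$ on a fine grid. This approximates it uniformly by a finite sum of products $g(x)\gamma(s)$, where each $\gamma$ is monotone, Lipschitz and takes values in $[0,1]$. It therefore suffices to prove (2.2) for such products, with $g$ in any family whose span is dense in $L^2(\mu)$.

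1\. Up to equivalent norms, $\mathcal H$ is a Sobolev space $H^\alpha(\mathbb R^d)$ with $\alpha>d/2$. Take $g$ smooth and compactly supported. A bias only translates $\gamma$, which affects none of the constants below.

For $0<\varepsilon<1$, set $\zeta:=(\varepsilon/(1+\|f\|))^{1/\alpha}$. On a grid of cubes of side $\zeta$ there is a piecewise polynomial $P$, of degree less than $\alpha$, with
$$\|f-P\|_{L^2(\mathbb R^d)}\le C\zeta^\alpha\|f\|\le C\varepsilon$$
(Dupont and Scott 1980). On each axis-parallel line, $P$ has $O(1/\zeta)$ monotone pieces meeting the support of $g$. Hence $F:=g\,\gamma(P)$ has variation $O(1/\zeta)$ on each such line, and $\|F(\cdot+w)-F\|_{L^1}\le C|w|/\zeta$.

Let $\psi$ be $F$ mollified at scale $\varepsilon\zeta$. Then
$$\|\psi\|\le C(\varepsilon\zeta)^{-\alpha}=C\varepsilon^{-\alpha-1}(1+\|f\|),\qquad \|\psi-g\,\gamma(f)\|_{L^1(\mathbb R^d)}\le C\varepsilon .$$
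The difference is bounded by $2\|g\|_\infty$ and $\mu$ has a density. Its $L^2(\mu)$ norm therefore tends to zero with $\varepsilon$, uniformly in $f$.

2\. Regard the cells as the nodes of a tree. Each $f\in\mathcal H$ has the form $f(x)=\sum_{B\ni x}w_B$, and $\|f\|^2$ is the least value of $\sum_Bw_B^2/\beta_{\operatorname{level}(B)}$ over such representations. Take a minimising representation, and let $F(B)$ be the sum of $w$ over $B$ and its ancestors.

Let $g$ be the indicator of a cell $B_0$. Give $B_0$ the coefficient $\gamma(F(B_0))$. Give each proper descendant $B$ the coefficient $\gamma(F(B))-\gamma(F(\operatorname{parent}B))$, and give all other cells zero. The resulting function is exactly $g\,\gamma(f)$, and its squared norm is at most $1/\beta_{\operatorname{level}(B_0)}+\operatorname{Lip}(\gamma)^2\|f\|^2$.

3\. Let $g$ be the indicator of an atom $x$. Choose $g'\in\mathcal H$ within $\delta$ of $g$ in $L^2(\mu)$, and put $\psi:=\gamma(f(x))\,g'$. □
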